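# The Memory Needed to Approximate the Length of a Convex Rope in a Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex rope is a shortest path going round a simple polygon from a vertex $a$ of its convex hull to a vertex $b$ that is visible from infinity. Trang, Le and An approximate it by repeated sweeps along the boundary, and propose this for devices with little memory. We ask how much memory is needed to find the length of the rope with relative error $\varepsilon$. Suppose that an algorithm reads the $n$ vertices $p$ times, always counterclockwise, and keeps $S$ bits. We prove that $pS=\Omega(\min\{\sqrt n,\varepsilon^{-1/5}\})$ if it is deterministic, and $pS=\Omega(\min\{\sqrt n,\varepsilon^{-2/11}\})$ if it is randomized, even for monotone polygons. When the integer coordinates and $1/\varepsilon$ are polynomial in $n$, we match both bounds up to a factor $O(\log^5 n)$, on all simple polygons and with a constant number of passes. If $b$ need not be visible from infinity, even a constant-factor approximation requires $pS=\Omega(\sqrt n)$, and $pS=\Omega(n)$ without randomization.

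**MSC2010:** 52B55; 65D18; 68Q17; 68Q25.

## 1 Introduction

Peshkin and Sanderson [16] introduced convex ropes in 1986 to decide where a robot hand can reach a polygonal object. If the whole polygon fits in memory, a rope can be found in linear time from a triangulation [9]. With random access to a read-only input, logarithmically many variables are enough to compute the convex hull of a simple polygon quickly [1].

In 2022, Trang, Le and An [17] applied the method of multiple shooting to convex ropes. They divide the exterior of the polygon by $N$ cutting segments, keep one shooting point on each, and update these points in sweeps. They prove that the resulting paths and their lengths converge to the rope and its length. They expect the method to use little memory, and leave its use on devices with limited resources for further research.

A sweep of their method reads the boundary in order. It holds the shooting points and a few consecutive subpolygons, which amounts to at least of order $N+n/N\ge2\sqrt n$ points. This raises three questions.

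- Can any method that makes few sweeps use much less than $\sqrt n$ memory at high accuracy?
- How much memory is needed for relative error $\varepsilon$ in the length?
- Does it matter that $b$ is visible from infinity?

The closest earlier results concern convex hulls. In 2007, Chan and Chen [5] showed that roughly $\sqrt n$ words suffice to report the hull of $n$ sorted points in a constant number of passes, and are necessary in a restricted model. Guha and McGregor [8] and Farach-Colton, Li and Tsai [7] gave lower bounds for randomized algorithms that report hulls exactly. For the approximate perimeter, the best published bound we know is $O(\varepsilon^{-1/2})$ stored points, by the one-pass method of Hershberger and Suri [11]. We know of no lower bound in terms of $\varepsilon$ for vertices given in boundary order.

We answer the three questions for algorithms whose passes all run counterclockwise. For a constant number of passes, and for coordinates and $1/\varepsilon$ polynomial in $n$, the optimal memory is

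$$\min\{\sqrt n,\ \varepsilon^{-1/5}\}\ \text{ (deterministic)},\qquad \min\{\sqrt n,\ \varepsilon^{-2/11}\}\ \text{ (randomized)},$$

up to powers of $\log n$ (Theorems 1 and 3). The lower bounds hold for the product of passes and memory, whatever the number of passes. In particular, they bound the product of iterations and memory for every variant of multiple shooting that sweeps in this direction. Without the visibility of $b$, this product must be polynomial in $n$ even for constant accuracy (Theorem 2).

Several ideas come from earlier work. Our hard polygons contain a sequence of index problems, like the instances of Magniez, Mathieu and Nayak [14] for parenthesis languages, whose multi-pass complexity was settled in [3, 12]. Those papers bound the cost of a disjunction. We need to bound the cost of estimating a sum, and use anti-concentration, as is done for the gap-Hamming problem [4]. Running all passes side by side is a standard device; see [2] for a related reduction. Our algorithm takes its partition into consecutive pieces from multiple shooting, and compresses a stack along dyadic blocks as in [1, 14]. Its randomized version uses multilevel sampling [10]. A similar gain from randomization is known in the quadrature of convex functions [15].

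Sect. 2 fixes the model. Sect. 3 constructs the hard polygons and states the lower bounds. Sect. 4 describes the algorithm, and Sect. 5 states its guarantees. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal P$ be a simple polygon with at most $n$ vertices, and let $a$ be a vertex of its convex hull. Let $b\ne a$ be a vertex that is *visible from infinity*, which means that some ray $bb'$ meets $\mathcal P$ only at $b$. The vertices and $b'$ have integer coordinates of $O(\log n)$ bits.

**Definition 1.** The *convex rope* $\gamma^*$ is the shortest path from $a$ to $b$ that goes counterclockwise round $\mathcal P$ and avoids its interior. Its length is $l(\gamma^*)$.

Equivalently [17, Sect. 3.1], remove the interior of $\mathcal P$ from a surrounding rectangle and slit what remains along the ray. In the resulting simple polygon $\mathcal D$, the rope is the shortest path from $a$ to the copy of $b$ that is reached counterclockwise. We use the standard fact that a locally shortest path in a simple polygon is shortest.

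The input is the counterclockwise list of vertices, starting at $a$. The values $n,\varepsilon,a,b,b'$ are known beforehand. A *pass* reads the list from beginning to end. An algorithm *uses $S\ge1$ bits* if it retains at most $S$ bits between consecutive vertices and computes its answer from its final memory. Our lower bounds allow unlimited computation at each vertex. A *word* has $O(\log n)$ bits.

**Definition 2.** Let $0<\varepsilon\le1/2$. An algorithm *$\varepsilon$-approximates the rope* if its answer differs from $l(\gamma^*)$ by at most $\varepsilon\,l(\gamma^*)$. A randomized algorithm must achieve this with probability at least $2/3$ on every input.

For a real random variable $Z$, write $Q(Z,\lambda)=\sup_y\Pr[y\le Z\le y+\lambda]$. The Kolmogorov–Rogozin inequality [6] gives an absolute constant $C_0$ such that, for independent $Z_g$ and $0<\lambda\le\Lambda$,

$$Q\Big(\sum_g Z_g,\Lambda\Big)\le C_0\,\frac{\Lambda}{\lambda}\Big(\sum_g\big(1-Q(Z_g,\lambda)\big)\Big)^{-1/2}.\tag{1}$$

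We also write $\rho(\mu)=\sqrt{1+\mu^2}$, so that $\rho''(\mu)=(1+\mu^2)^{-3/2}$.

## 3 Polygons Whose Convex Ropes Are Hard to Measure

### 3.1 Constructing the polygons

Let $k\ge2$ be even. Put $R=6k^2$ and $\lambda=1/(24R)$, and consider the parabola $\pi(u)=(Ru,u^2)$.

The vertex list begins with $k$ *blocks*. Block $g\in\{0,\dots,k-1\}$ encodes a string $z^g\in\{0,1\}^k$ and then an index $i_g\in\{1,\dots,k\}$. With $o=6kg$, it consists of the following vertices.

- First come $\pi(o),\pi(o+1),\dots,\pi(o+2k)$, except that $\pi(o+2j-1)$ is raised by $2$ whenever $z^g_j=0$.
- Then comes $q_g=\pi(o+3k)-\big(0,(3k-2i_g)^2\big)$. This point lies on the tangent to the parabola at $\pi(o+2i_g)$.

The list starts at $a=(0,0)$. After the blocks it ends with $b=\pi(R)=(R^2,R^2)$ and the vertex $(R^2/2,R^2)$. There are $k(2k+2)+2\le4k^2$ vertices.

The vertex $q_g$ pulls the rope off the parabola at a place that is revealed only after $z^g$ has been read.

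**Proposition 1.** *The list describes a simple $x$-monotone polygon with leftmost vertex $a$ and rightmost vertex $b$. Its rope satisfies $l(\gamma^*)=\sum_g L_g(z^g,i_g)\le2R^2$, where*

$$L_g(z,i)=c_{g,i}+\sum_{j\le i}\lambda_{g,j}z_j\tag{2}$$

*for constants $c_{g,i}$ and $\lambda_{g,j}>2\lambda$.*

### 3.2 The lower bounds

The next proposition says that a small memory leaves many block lengths undetermined, independently of one another.

**Proposition 2.** *Let all $z^g$ and $i_g$ be independent and uniform. Consider a deterministic algorithm with $p$ passes and $S$ bits, whose rule may depend on the pass and on the position in the list. If $pS+4\le k/40$, the inputs can be partitioned into classes such that:*

*(a) the answer is constant on each class;*

*(b) conditioned on any class, the block lengths $L_g=L_g(z^g,i_g)$ are independent;*

*(c) with probability at least $15/16$, the input lies in a class conditioned on which at least $k/4$ blocks have $Q(L_g,\lambda)\le9/10$.*

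**Theorem 1.** *Every algorithm that $\varepsilon$-approximates the rope with $p$ passes and $S$ bits satisfies*

$$pS=\Omega\big(\min\{\sqrt n,\varepsilon^{-2/11}\}\big).$$

*If it is deterministic, then $pS=\Omega(\min\{\sqrt n,\varepsilon^{-1/5}\})$. Both bounds hold for $x$-monotone polygons with coordinates $O(n^2)$ in which $a$ and $b$ are the leftmost and rightmost vertices.*

In these polygons the rope is the lower hull of a sorted sequence of points, so the bounds also apply to the length of such a hull. A second construction shows what happens without visibility.

**Theorem 2.** *Let $\beta\ge1$, and allow $b$ to be any vertex. Let $l^*$ be the length of a shortest path from $a$ to $b$ that avoids the interior of $\mathcal P$. An algorithm that returns a number in $[l^*,\beta l^*]$ with probability at least $2/3$ has $pS=\Omega(\sqrt{n/\beta})$. If it is deterministic, then $pS=\Omega(n/\beta)$.*

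## 4 An Algorithm for the Length of Convex Ropes

### 4.1 Writing the length as a sum

**Lemma 1.** *One pass with $O(1)$ words splits $\gamma^*$ into at most eight arcs with the following properties. After a similarity with integer coefficients of $O(\log n)$ bits, each arc is the graph of a convex function with slopes in $[-1,1]$, running from $(0,0)$ to a point $(X,Y)$ with $X>0$. A test using $O(1)$ words selects from the input a subsequence $v_t=(x_t,y_t)$, $t=1,2,\dots$, such that:*

*(a) each $v_t$ has $0\le x_t\le X$ and lies on or above the arc;*

*(b) the subsequence contains the endpoints and corners of the arc, and its members on the arc appear from left to right.*

Fix one arc and an integer $M\ge2$. All intervals of indices below are intervals of integers. For $j\in[0,M]$, put

$$f_t(j)=\Big(\frac{2j}M-1\Big)x_t-y_t,\qquad h(j)=\max_tf_t(j),$$

and let $\tau(j)$ be the first $t$ that attains the maximum. Maximizers lie on the arc and move to the right as $j$ grows. By Lemma 1, both $\tau(j)$ and $x_{\tau(j)}$ are therefore nondecreasing.

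Let $w_j\in[0,2/M]$ be $\frac2M\rho''(\frac{2j}M-1)$ rounded down to a multiple of $M^{-2}$. Put $T(I)=\sum_{j\in I}w_jh(j)$.

**Lemma 2.** *The arc has length $(X+Y)/\sqrt2+T([0,M])+O(X/M)$.*

### 4.2 Partitioning an arc

The function

$$\sigma(j)=\frac13\Big(\frac jM+\frac{x_{\tau(j)}}X\Big)$$

is increasing, with values in $[0,1)$. The *pieces of level $r$* are the $2^r$ intervals

$$\{j:\ i2^{-r}\le\sigma(j)<(i+1)2^{-r}\},\qquad 0\le i<2^r,$$

some of which may be empty. Each piece $I$ is the union of two pieces $I',I''$ of the next level, called its *children*.

To *locate* a piece $[j_1,j_2]$ is to find $j_1,j_2,\tau(j_1),\tau(j_2)$ and the vertices $v_{\tau(j_1)},v_{\tau(j_2)}$. These two vertices play the part of shooting points.

### 4.3 Estimating a piece in one pass

Let $s\ge2$ be an integer and let $I=[j_1,j_2]$ be a located piece. Procedure ENVELOPE_SUM reads the functions $f_t$ with

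$$\tau(j_1)\le t\le\tau(j_2)\quad\text{and}\quad x_{\tau(j_1)}\le x_t\le x_{\tau(j_2)}.$$

Call them $g_1,g_2,\dots$ in order of arrival. They include $f_{\tau(j)}$ for every $j\in I$. Their slopes lie in an interval of length $\Delta=2(x_{\tau(j_2)}-x_{\tau(j_1)})/M$.

The procedure keeps a list of *knots* with *positions* $j_1=\alpha_1<\alpha_2<\cdots$ in $I$. Knot $i$ stores the step $t_i$ at which it was born, the function $g_{t_i}$, a number $W_i$, and an affine function $u_i$ with $u_i(\alpha_i)=g_{t_i}(\alpha_i)$. For $j\in I$, let $U(j)=u_i(j)$, where $i$ is the last knot with $\alpha_i\le j$.

Step 1 creates a knot at $j_1$ with $u_1=g_1$ and $W_1=0$. Each step $t\ge2$ has two parts.

**(A) Insertion.** If $g_t\le U$ on $I$, do nothing. Otherwise let $\alpha$ be the least $j\in I$ with $g_t(j)>U(j)$. Delete all knots with position at least $\alpha$, and append a knot with position $\alpha$, birth $t$ and $u=g_t$. If it is the only knot, give it $W=0$. Otherwise call the preceding knot $i$ its *parent*, and give it

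$$W=W_i+\sum_{\alpha_i\le j<\alpha}w_jg_{t_i}(j).$$

**(B) Thinning.** Let $J(t)=(t-2^\nu,t]$, where $2^\nu$ is the largest power of two dividing $t$. Let $\varphi$ be the position of the first knot in the list that was born in $J(t)$, if there is one. Suppose that three consecutive knots $i,i+1,i+2$ born in $J(t)$ satisfy

$$\operatorname{slope}(g_{t_{i+2}})-\operatorname{slope}(g_{t_i})\le\frac\Delta s\qquad\text{and}\qquad\alpha_{i+2}-\alpha_i\le\frac{\alpha_i-\varphi}s.\tag{3}$$

Then replace $u_i$ by the affine function that agrees with $U$ at $\alpha_i$ and $\alpha_{i+2}$, and delete knot $i+1$. Repeat until no such triple remains.

At the end, with $i$ the last knot, the procedure returns

$$E(I)=W_i+\sum_{\alpha_i\le j\le j_2}w_jg_{t_i}(j).$$

For an empty piece, set $E(I)=0$.

### 4.4 The proposed algorithm

**Input:** the list of vertices and a parameter $s=2^d\ge2$.
**Output:** an estimate of $l(\gamma^*)$.

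1. Split the rope into arcs by Lemma 1, and put $M=s^6$. Perform steps 2–5 for all arcs in parallel.
2. In the randomized version only, draw $s$ pieces independently and uniformly at each level $r=d,\dots,2d-1$.
3. Locate all pieces of level $d$, all drawn pieces, and the children of the drawn pieces.
4. Run ENVELOPE_SUM on each located piece.
5. Compute
$$Z=\sum_{I\text{ of level }d}E(I)+\sum_{r=d}^{2d-1}\frac{2^r}s\sum_{I\text{ drawn at level }r}\big(E(I')+E(I'')-E(I)\big).$$
The deterministic version keeps only the first sum.
6. Return the sum over the arcs of $(X+Y)/\sqrt2+Z$, in the original scale.

## 5 The Correctness of the Proposed Algorithm

**Proposition 3.** *If $M=s^e$, any $m$ pieces can be located in $e+1$ passes with $O(m+s)$ words. The same holds for intervals of the form $\{j:\ y\le\tau(j)<y'\}$.*

**Proposition 4.** *Procedure ENVELOPE_SUM stores $O(s\log M\log n)$ knots, and*

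$$0\le T(I)-E(I)\le\frac{2\Delta\,(j_2-j_1)^2\,(1+\log_2n)}{M\,s^3}.$$

**Theorem 3.** *Fix $C>0$ and let $n^{-C}\le\varepsilon\le1/2$. For a suitable $s$, the proposed algorithm $\varepsilon$-approximates the rope of every input as in Sect. 2, in nine passes. It uses:*

*(a) $O(\varepsilon^{-1/5}\log^5n)$ bits in the deterministic version;*

*(b) $O(\varepsilon^{-2/11}\log^5n)$ bits in the randomized version.*

*A deterministic variant uses $O(\sqrt n\log n)$ bits and a number of passes depending only on $C$.*

Thus, in this range of $\varepsilon$, neither bound of Theorem 1 can be raised by more than a factor $O(\log^5n)$.

## 6 Conclusion

We determined, up to powers of $\log n$, the memory needed to approximate the length of a convex rope in a constant number of counterclockwise passes. For $\varepsilon\le n^{-11/4}$, no such algorithm can use $o(\sqrt n)$ bits, so the memory of a balanced multiple shooting partition is essentially the least possible. At lower accuracy the exponents are $1/5$ and $2/11$.

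Our algorithm returns the length and not a path. We have not determined the trade-off when the number of passes is polynomial, or when passes may run in both directions. We also do not know whether the randomized bound of Theorem 2 is tight.

## Appendix

### A Convex ropes and convex hulls

**The proof of Lemma 1.** Write $b'-b=(d_1,d_2)$ and apply the map $(x,y)\mapsto(d_2x-d_1y,\ d_1x+d_2y)$. The ray now points straight up.

Let $K$ be the convex hull of $\mathcal P$, and let $K'$ be the convex hull of the vertices with $x\ge x_b$. Let $e$ be the highest of the rightmost vertices. Let $\Gamma'$ be the upper boundary of $K'$, which runs from $e$ to $b$. Every point of $\mathcal P$ on the line $x=x_b$ is at or below $b$. Hence no point of $\mathcal P$ lies vertically above $\Gamma'$.

Let $\Gamma$ start at the highest point of $K$ on the line $x=x_b$, follow $\partial K$ counterclockwise round the bottom to $e$, and then follow $\Gamma'$. It contains every point of $\mathcal P\cap\partial K$, and in particular $a$. It avoids the interior of $\mathcal P$ and meets the ray only at its own ends. It turns only to the left, at vertices where $\mathcal P$ lies locally inside the convex angle. So $\Gamma$ is locally shortest in $\mathcal D$, and its part from $a$ to $b$ is $\gamma^*$.

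From each vertex of $\mathcal P$ on $\Gamma$, draw a ray. Draw it upward if the vertex is on $\Gamma'$ or on the upper boundary of $K$. Otherwise draw it downward from the lower boundary of $K$, or horizontally outward from a vertical edge. These rays are pairwise disjoint and meet $\mathcal P$ only at their origins. Their cyclic order at infinity is therefore the cyclic order of their origins on $\partial\mathcal P$. It is also their order along $\Gamma$. Thus the vertices on $\gamma^*$ are listed in their order along $\gamma^*$.

In one pass, find the following seven vertices and their places in the list:

- the vertex $e$;
- an extreme vertex of $K$ in each direction $(\pm1,\pm1)$;
- an extreme vertex of $K'$ in each direction $(\pm1,1)$.

All of them lie on $\Gamma$. Cut $\gamma^*$ at those listed between $a$ and $b$. This gives at most eight arcs, each contained in $\partial K$ or in $\Gamma'$. The outer normals of each arc lie between two consecutive diagonal directions. A translation and a rotation by a multiple of $90^\circ$ put the arc in the required form.

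Select the vertices that are listed between the endpoints of the arc, inclusive, and have new abscissa in $[0,X]$. For an arc of $\Gamma'$, also require that they were among the vertices defining $K'$. The selected vertices lie in a convex set whose lower boundary contains the arc, which gives (a). The order established above gives (b). ∎

**The proof of Lemma 2.** Put $G(\mu)=\max_t(\mu x_t-y_t)$ for real $\mu\in[-1,1]$. For almost all $\mu$, the derivative $G'(\mu)$ is the total horizontal extent of the edges of the arc with slope less than $\mu$. An edge with extent $\xi$ and slope $\mu_0$ has length

$$\xi\rho(\mu_0)=\xi\Big(\sqrt2-\int_{\mu_0}^1\rho'\Big).$$

Sum over the edges and integrate by parts, using $G(-1)=0$ and $G(1)=X-Y$. The length of the arc is

$$\sqrt2X-\int_{-1}^1\rho'G'=\frac{X+Y}{\sqrt2}+\int_{-1}^1\rho''G.$$

The function $G$ is $X$-Lipschitz and $0\le G\le2X$. So the last integral differs from the rounded Riemann sum $T([0,M])$ by $O(X/M)$. ∎

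### B The proofs of the propositions and theorems in Sect. 3

**The proof of Proposition 1.** The abscissas increase strictly from $a$ to $b$. The vertices between them lie below the segment $[a,b]$, since $u^2+2<Ru$ for $1\le u\le R-1$. The last vertex lies above that segment. So the polygon is simple and monotone, and the rope is its lower hull.

We claim that in block $g$ the rope visits the points

$$\pi(o),\ \pi(o+2),\ \dots,\ \pi(o+2i_g),\ q_g,\ \pi(o+6k),$$

together with those $\pi(o+2j-1)$ for which $j\le i_g$ and $z^g_j=1$.

This polyline is convex up to $q_g$, because it follows chords of the parabola and then a tangent. It is convex at $q_g$, because $\pi(o+6k)$ lies above that tangent. Since $(3k-2i_g)^2<(3k)^2$, the point $q_g$ lies above the tangent at $\pi(o+6k)$. So the polyline is also convex where two blocks meet.

The omitted vertices before $\pi(o+2i_g)$ lie at height $1$ above their chords. Those after it lie above the tangent. This proves the claim.

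The rope has slopes in $[0,2]$ and joins $(0,0)$ to $(R^2,R^2)$, so its length is at most $2R^2$. Put $\mu=2(o+2j-1)/R$. Visiting $\pi(o+2j-1)$ adds the length

$$\lambda_{g,j}=R\Big[\rho\big(\mu-\tfrac1R\big)+\rho\big(\mu+\tfrac1R\big)-2\rho(\mu)\Big]\ge\frac1R\min_{[0,2]}\rho''=\frac{5^{-3/2}}R>2\lambda.$$

This gives (2). ∎

**The proof of Proposition 2.** For a nonempty $A\subseteq\{0,1\}^k$, call the pair $(A,i)$ *loose* for block $g$ if $Q(L_g(z,i),\lambda)\le9/10$ when $z$ is uniform in $A$.

**Claim 1.** *If $|A|\ge2^{k-k/40}$, then $(A,i)$ is loose for at least $2k/5$ values of $i$.*

Call a coordinate *biased* if it takes one value on more than $4/5$ of $A$. A biased coordinate has entropy less than $3/4$. By subadditivity of entropy, at most $k/10$ coordinates are biased.

Suppose that neither $(A,2j-1)$ nor $(A,2j)$ is loose. Then, with probability more than $4/5$, the difference $L_g(z,2j)-L_g(z,2j-1)$ lies in a fixed interval of length $2\lambda$. By (2), this difference is a constant plus $\lambda_{g,2j}z_{2j}$. Since $\lambda_{g,2j}>2\lambda$, coordinate $2j$ is biased. So at least $k/2-k/10$ of the sets $\{2j-1,2j\}$ contain a loose index. This proves Claim 1.

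Let $\omega$ be a $p$-tuple of memory contents. The *$\omega$-run* reads the list once and simulates all $p$ passes side by side, starting them from the entries of $\omega$. Its state has $pS$ bits. The actual computation is the $\omega$-run for the tuple of actual starting contents, which depends on the input.

First fix $\omega$. Let $A_g$ be the set of strings that, in place of $z^g$, would take the $\omega$-run from its state before block $g$ to the same state just before $q_g$. Call block $g$ *$\omega$-loose* if $(A_g,i_g)$ is loose.

Condition on the earlier blocks. The possible sets $A_g$ then partition $\{0,1\}^k$ into at most $2^{pS}$ parts. So, with probability at least $15/16$,

$$|A_g|\ge2^{k-pS-4}\ge2^{k-k/40}.$$

The index $i_g$ is uniform and independent of $A_g$. By Claim 1, block $g$ is $\omega$-loose with conditional probability at least $\frac{15}{16}\cdot\frac25=\frac38$.

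By the Azuma–Hoeffding inequality, fewer than $k/4$ blocks are $\omega$-loose with probability at most $e^{-2(k/8)^2/k}=e^{-k/32}$. The probability that this happens for some $\omega$ is at most

$$2^{pS}e^{-k/32}\le2^{-4}\,2^{k/40}e^{-k/32}\le\tfrac1{16}.\tag{4}$$

Now put two inputs in the same class if they have the same indices $i_g$ and, in every actual pass, the same memory contents at the start, just before each $q_g$, and just after each $q_g$. This gives (a).

Fix an input, and take the sets $A_g$ for its actual tuple $\omega$. Replace each $z^g$ by any member of $A_g$. By induction over the passes, and over the blocks within a pass, all the recorded contents stay the same. Conversely, every input in the class arises in this way. The class is therefore the product $A_0\times\dots\times A_{k-1}$, with the indices fixed. This gives (b). Since (4) covers every $\omega$, including the actual one, it gives (c). ∎

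**The proof of Theorem 1.** Let $k$ be even with $4k^2\le n$, and suppose that $pS+4\le k/40$. A correct answer is within $2\varepsilon R^2$ of $l(\gamma^*)$.

*Case 1: the algorithm is deterministic.* Take a class as in Proposition 2(c). At least $k/4$ block lengths take two values more than $\lambda$ apart on this class. By independence, the class contains two inputs whose ropes differ in length by more than $k\lambda/4$. They receive the same answer, so $k\lambda/4<4\varepsilon R^2$. Hence

$$\varepsilon>\frac k{384R^3}=\frac1{384\cdot216\,k^5}.$$

This is false if $k\le c\,\varepsilon^{-1/5}$ for a small absolute constant $c>0$.

*Case 2: the algorithm is randomized.* Fix the random bits used at every step so that the answer is correct on at least $2/3$ of the inputs of Sect. 3.1. On each class, the answer is correct only if $\sum_gL_g$ lies in a fixed interval of length $\Lambda=\max\{\lambda,4\varepsilon R^2\}$. Proposition 2 and (1) give

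$$\frac23\le\frac1{16}+C_0\frac\Lambda\lambda\sqrt{\frac{40}k}=\frac1{16}+O\big(k^{-1/2}+\varepsilon k^{11/2}\big).$$

This is false if $k$ exceeds an absolute constant and $k\le c\,\varepsilon^{-2/11}$, for small $c$.

In each case, take the largest even $k$ allowed by $4k^2\le n$ and by the stated bound in $\varepsilon$. If there is none, or if it is below an absolute constant, the theorem follows from $pS\ge1$. Otherwise $pS+4>k/40$, and so $pS>k/200$. ∎

**The proof of Theorem 2.** Take positive integers $k,m$ and sets $A,B\subseteq\{0,\dots,k-1\}$. Put $H=4km+2$. From the rectangle $[0,H+1]\times[-3H,3H]$, remove the corridor $[0,H)\times(-2H,2H)$. Then add triangular teeth, each with a base of width $2$ centred at the abscissa of its apex. For $0\le j<m$:

- each $g\in A$ gives a tooth on the floor with apex $(4(gm+j)+2,\ H)$;
- each $g\in B$ gives a tooth on the ceiling with apex $(4(gm+j)+4,\ -H)$.

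The teeth are disjoint, and the polygon has at most $6km+8$ vertices. Let $a=(0,3H)$ and $b=(H,2H)$.

Suppose that $A\cap B=\emptyset$. Go from $a$ down to $(0,0)$ and enter the corridor. Cross the strip $4gm+1\le x\le4(g+1)m+1$ at height $H$ if $g\in A$, and at height $-H$ otherwise. Change height on the boundaries of the strips, and finish along the end wall. This gives $l^*\le(2k+7)H\le9kH$.

In general, the vertical chord from each apex to the opposite side of the corridor separates the mouth from $b$. For $g\in A\cap B$, a path must cross $2m$ consecutive chords that lie alternately at heights at least $H$ and at most $-H$. Hence $l^*\ge2mH\,|A\cap B|$.

The ceiling is listed before the floor. So two players who hold $B$ and $A$ can simulate the algorithm with at most $2pS$ bits of communication.

For the randomized bound, take $m=\lceil5\beta k\rceil$ and $k=\Theta(\sqrt{n/\beta})$. The answer decides whether $A$ and $B$ are disjoint. Deciding this with probability $2/3$ requires $\Omega(k)$ bits [13].

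For the deterministic bound, take $m=\lceil40\beta\rceil$ and an even $k=\Theta(n/\beta)$. Choose $2^{\Omega(k)}$ binary words of length $k/2$ at pairwise distance at least $k/8$, and append to each its complement. This gives a family of sets with $|A\setminus A'|\ge k/8$ for distinct members $A,A'$. Let $B$ be the complement of $A'$. The answer decides whether $A=A'$, which requires $\Omega(k)$ bits deterministically. ∎

### C The proofs of the propositions and theorem in Sect. 5

**The proof of Proposition 3.** It suffices to find, for each of $2m$ thresholds $y$, the last $j$ with $\sigma(j)<y$ and the first $j$ with $\sigma(j)\ge y$, together with their first maximizers.

The first pass finds $\tau(0)$ and $\tau(M)$. This settles the thresholds outside $(\sigma(0),\sigma(M)]$. For every other threshold we maintain an interval $[j^-,j^+]$ with $\sigma(j^-)<y\le\sigma(j^+)$, whose first maximizers at both ends are known. Initially it is $[0,M]$.

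In each later pass we evaluate $\tau$ at $s+1$ equally spaced points of the interval, and keep the appropriate one of its $s$ parts. The evaluation uses $O(s)$ words and reads only the $v_t$ with $\tau(j^-)\le t\le\tau(j^+)$.

At each stage, distinct intervals share at most an endpoint. Since $\tau$ is nondecreasing, their ranges of $t$ come in order and also share at most an endpoint. So one pass treats them one after another in the same $O(s)$ words. After $e$ such passes, $j^+=j^-+1$.

The same argument applies with $\tau$ in place of $\sigma$. ∎

**The proof of Proposition 4.** In this proof $\tau(j)$ denotes the first $t$ with $g_t(j)=h(j)$. It is nondecreasing on $I$.

**i.** *Thinning never decreases $U$.* Let $c_i$ be the slope of the chord of $U$ from $\alpha_i$ to $\alpha_{i+1}$. We show that consecutive knots always satisfy

$$\operatorname{slope}(g_{t_i})\le\operatorname{slope}(u_i)\le c_i\le\operatorname{slope}(g_{t_{i+1}}).\tag{5}$$

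Suppose that $g_t$ is inserted at $\alpha$ with parent $i$. Before the insertion,

$$g_t(\alpha_i)\le U(\alpha_i)\qquad\text{and}\qquad g_t(\alpha)>U(\alpha)\ge u_i(\alpha).$$

The last inequality uses (5) when $\alpha=\alpha_{i+1}$, and is an equality otherwise. Hence the new $c_i$ lies between the slopes of $u_i$ and $g_t$.

When thinning deletes knot $i+1$, the new $u_i$ is a chord whose slope is a weighted mean of $c_i\le c_{i+1}$. So (5) persists. The new chord lies on or above the two old chords, and these lie on or above the old $u_i$ and $u_{i+1}$.

**ii.** *The number of knots.* After step $t$, no three consecutive knots born in $J(t)$ satisfy (3). Move through these knots two at a time. Each move either raises the slope by more than $\Delta/s$, or replaces the integer $\alpha-\varphi\le M$ by one exceeding $(1+1/s)(\alpha-\varphi)$. Both quantities are nondecreasing, so there are $O(s\log M)$ such knots.

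The interval $[1,t]$ is a union of at most $1+\log_2n$ intervals $J(t')$ with $t'\le t$. After step $t'$, knots born in $J(t')$ can only disappear. This gives the stated bound.

**iii.** *From the insertion part of step $t$ onward, $U(j)\ge h(j)$ whenever $\tau(j)\le t$.* We use induction on $t$. The set $\{j:\tau(j)<t\}$ is an initial segment of $I$, and on it $g_t\le h\le U$. So the insertion at step $t$ does not change $U$ there. After part (A) we have $U\ge g_t$ on all of $I$, which covers the points with $\tau(j)=t$. By **i**, thinning preserves the inequality.

**iv.** *The error along the chain of parents.* Follow parents back from the final last knot. This gives knots $\kappa_0,\dots,\kappa_m$ with positions $j_1=a_0<\dots<a_m$ and births $\theta_0<\dots<\theta_m$. Put $a_{m+1}=j_2+1$. Then

$$E(I)=\sum_{i=0}^m\ \sum_{a_i\le j<a_{i+1}}w_jg_{\theta_i}(j)\le T(I).$$

On $[a_m,j_2]$ we finally have $g_{\theta_m}=U\ge h$. This interval contributes no error, and $\tau(a_m)\le\theta_m$.

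Proceed by downward induction, assuming $\tau(a_{i+1})\le\theta_{i+1}$. Let $u$ be the affine function held by $\kappa_i$ just after $\kappa_{i+1}$ is inserted. By **iii** and the monotonicity of $\tau$, we have $h\le u$ on $[a_i,a_{i+1})$. Since $u(a_i)=g_{\theta_i}(a_i)$, it follows that $\tau(a_i)\le\theta_i$, and that

$$0\le h(j)-g_{\theta_i}(j)\le(j-a_i)\big(\operatorname{slope}(u)-\operatorname{slope}(g_{\theta_i})\big)\qquad(a_i\le j<a_{i+1}).$$

If $u=g_{\theta_i}$, there is no error. Otherwise $u$ was last set by a thinning at some step $t<\theta_{i+1}$. Put $J_i=J(t)$, which contains $\theta_i$, and let $\varphi_i$ be the value of $\varphi$ at that step. By (3) and (5), the difference of slopes above is at most $\Delta/s$.

Between that thinning and the insertion of $\kappa_{i+1}$, only insertions change the successor of $\kappa_i$. They never increase its position. So (3) also gives $a_{i+1}-a_i\le(a_i-\varphi_i)/s$. Since $w_j\le2/M$, the error on $[a_i,a_{i+1})$ is at most

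$$\frac{2\Delta}{Ms^3}\,(a_i-\varphi_i)^2.\tag{6}$$

**v.** *Summing the errors.* Every insertion after step $\theta_i$ leaves one of $\kappa_i,\dots,\kappa_m$ in the list before the new knot. Thus every knot born after step $\theta_i$ has position greater than $a_i$.

Suppose that $i<i'$ and that $J_i,J_{i'}$ have the same length. The interval $J_i$ ends before step $\theta_{i+1}\le\theta_{i'}$, and $\theta_{i'}\in J_{i'}$. Both intervals are dyadic, so $J_{i'}$ lies entirely after $J_i$. Hence $\varphi_{i'}>a_i$.

For each possible length of $J_i$, the intervals $[\varphi_i,a_i]$ are therefore disjoint subintervals of $I$. The sum of their squared lengths is at most $(j_2-j_1)^2$. There are at most $1+\log_2n$ possible lengths, so summing (6) proves the error bound. ∎

**The proof of Theorem 3.** *Accuracy.* A piece of level $r$ has $j_2-j_1\le3M2^{-r}$ and $\Delta\le6X2^{-r}/M$. Proposition 4 gives

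$$0\le T(I)-E(I)\le\eta\,8^{-r},\qquad\text{where }\ \eta=\frac{108X(1+\log_2n)}{s^3}.\tag{7}$$

Let $E_r$ be the sum of $E(I)$ over level $r$. Then $0\le T([0,M])-E_r\le\eta4^{-r}$.

The deterministic version has $Z=E_d$. By Lemma 2, its error on the arc is

$$O(\eta s^{-2}+Xs^{-6})=O(Xs^{-5}\log n).$$

Since $X$ is at most the length of the arc, $s=\Theta((\varepsilon^{-1}\log n)^{1/5})$ suffices.

In the randomized version, the term of level $r$ has expectation $E_{r+1}-E_r$. So $Z$ has expectation $E_{2d}$, which is within $\eta s^{-4}$ of $T([0,M])$. Since $T(I)=T(I')+T(I'')$, inequality (7) gives $|E(I')+E(I'')-E(I)|\le\eta8^{-r}$. Therefore

$$\operatorname{Var}Z\le\sum_{r\ge d}\frac{4^r}s\,\eta^2\,64^{-r}=\frac{16}{15}\,\eta^2s^{-5}.$$

By Chebyshev's inequality, $Z$ differs from its expectation by more than $6\eta s^{-5/2}$ with probability less than $1/24$. So, with probability at least $2/3$, each of the at most eight arcs has error $O(Xs^{-11/2}\log n)$. Thus $s=\Theta((\varepsilon^{-1}\log n)^{2/11})$ suffices.

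*Passes and memory.* Step 1 takes one pass. By Proposition 3, step 3 takes seven passes and $O(s\log s)$ words.

Step 4 takes one pass. Pieces of the same level read ranges of the list that share at most an endpoint, so they are treated one after another. The $O(\log s)$ levels run in parallel, and together hold $O(s\log s\log M\log n)$ knots.

All function values at knots, and all sums $W_i$, are polynomially bounded multiples of $M^{-3}$. Each $u_i$ is an input function or is determined by two such values. Since $M$ is polynomial in $n$, a knot takes $O(1)$ words. The comparisons and sums in (A) are done by running through $j$, with $O(1)$ further words. The square roots in step 6 are rounded to $O(\log n)$ bits. The total is $O(s\log^4n)$ bits, which proves (a) and (b).

*The variant.* As in the algorithm for sorted points in [5], we balance the number of pieces against their size. Take $s=\lceil\sqrt n\,\rceil$, and let $M$ be the least power of $s$ above a sufficiently large multiple of $1/\varepsilon$. Its exponent is bounded in terms of $C$.

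By Proposition 3, locate the $O(s)$ intervals $I_i=\{j:\ is\le\tau(j)<(i+1)s\}$. Each involves at most $s$ consecutive vertices $v_t$. In one more pass, store these vertices for one interval at a time and compute $T(I_i)$ exactly. Lemma 2 gives the required accuracy. ∎
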